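# Pursuit Without Greed: Purely Random CoSaMP with Near-Optimally Few Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic CoSaMP (StoCoSaMP) sometimes replaces the greedy selection of CoSaMP by $2K$ atoms drawn at random. We ask how many measurements it needs when it never takes a greedy step. For $K\ge\log^2(N/K)$, we prove that $O(K\log^2(N/K))$ Gaussian measurements suffice to recover all $K$-sparse signals in $\mathbb R^N$, stably under noise. If each step draws $K/\log(N/K)$ atoms, the optimal order $O(K\log(N/K))$ suffices. In both cases the convergence rate is within a factor $1-\varepsilon$ of the rate at which the true atoms are drawn. The result extends to every mixture of greedy and random steps.

## 1 Introduction

**Sparse Signal Recovery.** We observe $y=\Phi x+\xi$, where $\Phi$ is an $M\times N$ matrix whose columns are called atoms, $x$ has at most $K$ nonzero entries, and $\xi$ is noise. CoSaMP [7] repeatedly merges its support with the $2K$ atoms most correlated with the residual, solves a least squares problem, and prunes back to $K$ atoms. Its analysis uses the following property.

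**Definition 1 (RIP).** The restricted isometry constant $\delta_n$ is the maximum of $\|\Phi_T^\top\Phi_T-\mathrm{Id}\|$ over $|T|\le n$.

**Purely Random Pursuit.** In StoCoSaMP, due to Pal and Mengshoel [9], the new atoms are drawn blindly with probability $P_R$. At $P_R=1$ the signal proxy is never formed, and an iteration touches at most $3K$ columns. How many extra measurements does this cost?

The usual estimates give no useful answer. A random batch finds on average a fraction $2K/N$ of the missing signal energy, while the RIP bound for pruning lets that energy grow by a factor $1+O(\delta_{4K}^2)$. These combine to a contraction only if $\delta_{4K}^2=O(K/N)$. For a Gaussian matrix, this requires $M=\Omega(N)$.

**Related Work.** The closest result is in [9]. It states that, under RIP and a hypothesis on strong components, a random step does not reduce the number of true atoms in the support. It gives no recovery time, and we know of no published polynomial bound for $P_R=1$.

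Other randomized pursuits avoid the pruning difficulty. StoIHT and StoGradMP [8] sample measurements but still rank all $N$ atoms. Matching pursuits on random subdictionaries [6, 10] do not prune. Hashemi et al. [3] run $K$ steps of OMP on random search sets with $O(K\log(N/K))$ Gaussian measurements. Their guarantee is for a fixed signal, and their search sets must grow to the whole dictionary. Substitution methods [5, 12] control the residual through a gradient step size. StoCoSaMP has neither a step size nor an acceptance test.

**Contribution.** We allow any batch size $B\le 2K$, where $B=2K$ is the algorithm of [9]. For $K\ge\log^2(N/K)$ we prove the following.

- Purely random pursuit recovers all $K$-sparse signals from $O(K\log^2(N/K))$ Gaussian measurements when $B=2K$.
- The optimal order $O(K\log(N/K))$ suffices when $B=\lceil K/\log(N/K)\rceil$.
- The mean squared error decays as $(1-(1-\varepsilon)B/N)^t$. No matrix allows a decay faster than $(1-B/N)^t$.
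- Without noise, recovery is exact after $O(KN/B)$ expected iterations, whatever the magnitudes of the entries.

The idea is as follows. False atoms can displace one another much more often than true atoms arrive, and each exchange may raise the residual slightly. However, a squared Gaussian that exceeds a threshold does so by at least a constant on average, whatever the threshold. We show that this overshoot pays for the exchanges, at every support simultaneously.

## 2 Random Pursuit with Gaussian Measurements

### 2.1 Stochastic CoSaMP

Start from $a^0=0$ and write $S_t=\operatorname{supp}(a^t)$. An iteration has three steps, with ties broken arbitrarily.

1. With probability $P_R$, let $\Lambda$ be a uniformly random $B$-subset of $\{1,\dots,N\}$. Otherwise let $\Lambda$ index the $2K$ largest entries of $|\Phi^\top(y-\Phi a^t)|$.
2. Put $T=S_t\cup\Lambda$. Let $b=\Phi_T^\dagger y$ on $T$, and $b=0$ elsewhere.
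3. Let $a^{t+1}$ keep the $K$ entries of $b$ of largest magnitude.

Throughout, $1\le B\le 2K\le N$, the entries of $\Phi$ are independent $\mathcal N(0,1/M)$, and
$$p=B/N,\qquad q=1-P_R+P_R\,p,\qquad L=\log(eN/B).$$

**Theorem 1 (Recovery Without Greed).** *For each $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ with the following property. Fix $\xi\in\mathbb R^M$, and suppose*
$$C_\varepsilon\,(KL+BL^2+L^3)\le M\le N.$$
*With probability at least $1-1/N$ over $\Phi$, for all $K$-sparse $x$, all $P_R\in[0,1]$ and all $t\ge0$,*
$$\mathbb E\|x-a^t\|^2\le 2\bigl(1-(1-\varepsilon)q\bigr)^t\|x\|^2+C_\varepsilon\|\xi\|^2 .$$
*The expectation is over the algorithm's choices only.*

**Notation.** Norms are Euclidean or operator norms. The letter $C$ denotes absolute constants, and $X\lesssim Y$ means $X\le CY$. We write $\mathbb E_\Lambda$ for the average over $B$-subsets with $\Phi$ fixed. Put $\lambda^*=\operatorname{supp}(x)$, $\bar B=B+L$ and $\delta=\delta_{4K}$.

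For a sufficiently small $\gamma=\gamma(\varepsilon)$, we may assume
$$KL\le\gamma M,\qquad \bar BL^2\le\gamma M,\qquad M\le N. \tag{1}$$
No implicit constant depends on $\gamma$. By (1), $K\le\gamma N$, $p\le\gamma$ and $\log N\le\gamma M$. At most $e^{2KL}$ index sets have size at most $2K$.

We use two standard facts.

- For $m\ge n$, all singular values of an $m\times n$ standard Gaussian matrix lie within $\sqrt n+v$ of $\sqrt m$, except with probability $2e^{-v^2/2}$ [1, Theorem II.13].
- A sphere of radius $R$ in $\mathbb R^n$ has a $\rho$-net of size at most $(1+2R/\rho)^n$ [2, Appendix C].

### 2.2 The Random Step as a Swap

In this subsection we assume $\delta\le1/2$.

**Definition 2 (Residual and Perturbation).** For $|S|\le K$, let $c$ be the least squares estimate on $S$, and put
$$r=y-\Phi c,\qquad f(S)=\|r\|^2,\qquad u=\Phi^\top r,\qquad z=c+u.$$
For a batch $\Lambda$, put $J=\Lambda\setminus S$ and $T=S\cup J$. The *perturbation* is
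$$w=\Phi_T^\dagger r-u_T=\bigl((\Phi_T^\top\Phi_T)^{-1}-\mathrm{Id}\bigr)u_T .$$

We have $u_S=0$, and $b=z+w$ on $T$. The perturbation is linear in $r$ and satisfies
$$\|w\|\le2\delta\|u_\Lambda\|. \tag{2}$$

**Definition 3 (Swap).** Pad $S$ to a set $\tilde S$ of size $K$ with dummy indices, on which all vectors vanish. A *swap of size $n$* is a pair $D\subseteq\tilde S$, $A\subseteq J$ with $|D|=|A|=n$. Its gains are
$$G_z=\|z_A\|^2-\|z_D\|^2,\qquad G_b=\|b_A\|^2-\|b_D\|^2 .$$
Let $\Gamma(\eta)$ be the maximum of $G_z+\eta n$ over all swaps. The empty swap gives $\Gamma(\eta)\ge0$.

Pruning performs a swap that maximizes $G_b$. The next inequality is the one used by Jain et al. [5], taken at unit step size.

**Lemma 1.** *If pruning performs a swap $(D,A)$ of size $n$ and produces the support $S'$, then*
$$f(S')-f(S)\le-G_z+\delta_{2n}\|z_{D\cup A}\|^2 .$$

*Proof.* The vector $c-c_D+u_A$ is supported on $(S\setminus D)\cup A$. Its squared residual is
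$$\|r-\Phi(u_A-c_D)\|^2\le f(S)-2\|u_A\|^2+(1+\delta_{2n})(\|u_A\|^2+\|c_D\|^2).$$
If $|S'|=K$, then $S'=(S\setminus D)\cup A$. Otherwise pruning removes no nonzero entry, and $f(S')$ is the least squared residual on all of $T$. In both cases the display bounds $f(S')$. ∎

### 2.3 Properties of the Gaussian Matrix

Put $\ell(0)=0$ and $\ell(n)=\min\{nL,\ n\log(eB/n)+L\}$ for $1\le n\le B$.

**Lemma 2.** *Except with probability $1/(3N)$, we have $\delta\lesssim\sqrt\gamma$ and $\delta_{2n}\ell(n)\lesssim\sqrt\gamma\,n$ for all $n\le B$.*

*Proof.* Apply the singular value bound to every set of $n\le4K$ columns, with $v^2=6n\log(eN/n)$. The total failure probability is at most $2\sum_n(eN/n)^{-2n}\le2N(eN)^{-2}<1/(3N)$. Otherwise $\delta_n^2\lesssim n\log(eN/n)/M$ for all such $n$. In particular, $\delta^2\lesssim KL/M\le\gamma$.

For $1\le n\le B$, let $h=\log(eB/n)$. Then $1\le h\le B$ and $nh^3\lesssim B$, so
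$$\Bigl(\frac{\delta_{2n}\ell(n)}n\Bigr)^2\lesssim\frac{n(L+h)}M\Bigl(h^2+\frac{L^2}{n^2}\Bigr)\lesssim\frac{\bar BL^2}M\le\gamma.\qquad∎$$

The algorithm reuses its columns, so they are not independent of the current support. We handle this with Hoeffding's argument for U-statistics [4, Section 5], which is strong enough for a union bound over supports and residuals.

**Lemma 3 (Averaging over Batches).** *Let $\phi_1,\dots,\phi_N$ be independent. For each $B$-subset $\Lambda$, let $h_\Lambda\ge0$ be a function of $(\phi_j)_{j\in\Lambda}$ with $\mathbb Ee^{h_\Lambda}\le e^{p\alpha}$. Then, for $v>0$, we have $\mathbb E_\Lambda h_\Lambda\le2p(\alpha+v)$ except with probability $e^{-v}$.*

*Proof.* Let $k=\lfloor1/p\rfloor\ge1/(2p)$. For a permutation $\pi$ of the indices, let $Y_\pi$ be the sum of $h_\Lambda$ over its first $k$ consecutive blocks of length $B$. The summands are independent, so $\mathbb Ee^{Y_\pi}\le e^\alpha$. The average of $Y_\pi$ over $\pi$ is $k\,\mathbb E_\Lambda h_\Lambda$. Apply Jensen's inequality and then Markov's. ∎

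**Lemma 4 (Correlations in a Batch).** *For $u=\Phi^\top r$, let*
$$H_\Lambda(r)=\max_{A\subseteq\Lambda}\bigl(\|u_A\|^2-32\,\ell(|A|)\bigr)\ge0 .$$
*Except with probability $e^{-M}$, we have $\mathbb E_\Lambda H_\Lambda(r)\lesssim pM$ for all $r$ with $\|r\|^2=M$.*

*Proof.* For fixed $r$, the $u_j$ are independent standard Gaussians. Hence
$$\mathbb Ee^{H_\Lambda(2r)/16}\le\sum_{n=0}^B\binom Bn2^{n/2}e^{-2\ell(n)}\le(1+\sqrt2e^{-2L})^B+e^{-2L}\sum_{n\ge1}(\sqrt2/e)^n\le e^{2pB}.$$
Apply Lemma 3 with $v=3M$ at each point of a $(\sqrt M/2)$-net of the sphere, of size at most $5^M$. The convex hull of twice this net contains the sphere, and $H_\Lambda$ is convex. ∎

Next we show that the perturbation is spread over many coordinates. Let $P_S$ project onto the span of $\Phi_S$, and put $\Psi=(\mathrm{Id}-P_S)\Phi_J$.

**Definition 4 (Regular Batch).** Suppose $P_Sr=0$ and $\|r\|^2=M$. With $C_1$ a large absolute constant, $\Lambda$ is *regular* for $(S,r)$ if

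- (i) $\|u_\Lambda\|^2\le64\bar B$;
- (ii) $|J|\ge B/2-L$;
- (iii) $\|\Psi^\top\Psi-\mathrm{Id}\|\le C_1\sqrt\gamma/L$.

**Lemma 5 (Flat Perturbations).** *On the events of Lemmas 2 and 4, and outside a further event of probability $2e^{-M}$, the following holds. For all $|S|\le K$ and all $r$ with $P_Sr=0$ and $\|r\|^2=M$, there are numbers $Z_\Lambda\ge0$ with $\mathbb E_\Lambda Z_\Lambda\lesssim pM$ such that:*

- *if $\Lambda$ is not regular, then $Z_\Lambda=\|u_\Lambda\|^2$;*
- *if $\Lambda$ is regular, then for all $A\subseteq J$ and $I\subseteq T$,*
$$\|u_A\|^2\lesssim\ell(|A|)+Z_\Lambda,\qquad\|w_I\|^2\lesssim\frac\gamma L\bigl(|I|+Z_\Lambda\bigr). \tag{3}$$

*Proof. Step 1: irregular batches.* For any integer $m\ge0$,
$$\mathbb P_\Lambda(|\Lambda\cap S|\ge m)\le\binom Bm(K/N)^m\le2^B4^{-m}.$$
Thus (ii) fails for at most a fraction $4^{-L}\le p$ of the batches.

Fix $S$ and $\Lambda$, and condition on $\Phi_S$. In an orthonormal basis of $\ker P_S$, the matrix $\sqrt M\Psi$ is standard Gaussian of size $(M-|S|)\times|J|$. By (1), $K/M\le\gamma/L$ and $\sqrt{\bar B/M}\le\sqrt\gamma/L$. So (iii) fails with probability at most $2e^{-2\bar B}$ if $C_1$ is large enough.

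The function $h_\Lambda=\bar B\,\mathbf 1[\text{(iii) fails}]$ therefore has $\mathbb Ee^{h_\Lambda}\le1+2e^{-\bar B}\le e^p$. Apply Lemma 3 conditionally with $v=2M$, and take a union bound over $S$. Except with probability $e^{-M}$, every $S$ has $\bar B\,\mathbb P_\Lambda(\text{(iii) fails})\lesssim pM$.

If (i) fails, then $\|u_\Lambda\|^2\le2H_\Lambda(r)$, because $\ell(B)\le\bar B$. It follows that
$$\mathbb E_\Lambda\bigl[\|u_\Lambda\|^2\mathbf 1_{\rm irregular}\bigr]\le2\,\mathbb E_\Lambda H_\Lambda(r)+64\bar B\,\mathbb P_\Lambda(\text{(ii) or (iii) fails})\lesssim pM. \tag{4}$$

*Step 2: one residual and one batch.* Condition on $\Phi_S$ with $\Phi_S^\top\Phi_S\succeq\mathrm{Id}/2$, and fix $r$ and $\Lambda$. Let $\mathcal R$ be the event that (ii) and (iii) hold and $\|u_\Lambda\|^2\le100\bar B$. Since $u_J=\Psi^\top r$, this event is determined by $\Psi$. Block least squares gives
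$$w_J=\zeta-u_J,\qquad w_S=-\Phi_S^\dagger(P_S\Phi_J)\zeta,\qquad\text{where }\zeta=(\Psi^\top\Psi)^{-1}\Psi^\top r .$$

The matrix $P_S\Phi_J$ is independent of $\Psi$. Given $\Psi$, the vector $w_S$ is therefore centered Gaussian with covariance $\|\zeta\|^2(\Phi_S^\top\Phi_S)^{-1}/M$.

For orthogonal $O$, the substitution $\Psi\mapsto\Psi O$ preserves both the law of $\Psi$ and the event $\mathcal R$, and sends $w_J$ to $O^\top w_J$. Given $\mathcal R$ and $\|w_J\|$, we may thus write $w_J=\|w_J\|\,\omega$ with $\omega$ uniform on the unit sphere.

On $\mathcal R$ we have $\|\zeta\|^2\lesssim\bar B$, $\|w_J\|\lesssim\sqrt{\gamma\bar B}/L$ and $\bar B\le2|J|+3L$. Let $\mu\ge\sqrt{|J|/2}$ be the mean length of a standard Gaussian vector in $\mathbb R^J$. Put $s=C_2\sqrt\gamma/L$, with $C_2$ a large absolute constant. Then on $\mathcal R$,
$$\operatorname{Cov}(w_S\mid\Psi)\preceq s^2\,\mathrm{Id},\qquad|w_j|\le s\bigl(\mu|\omega_j|+\sqrt L\bigr)\quad(j\in J).$$
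Define
$$X_\Lambda(r)=\sum_{j\in T}\bigl(|w_j|-3s\sqrt L\bigr)_+^2,\qquad F(v)=\exp\Bigl(\tfrac14\sum_j\bigl(|v_j|-2\sqrt L\bigr)_+^2\Bigr).$$

The function $F$ is convex. A centered Gaussian vector with covariance at most $\mathrm{Id}$ is a conditional expectation of a standard Gaussian vector, and so is $\mu\omega$. For a standard Gaussian scalar $g$ and $\tau\ge0$, direct integration gives
$$\mathbb Ee^{(|g|-\tau)_+^2/4}\le1+\sqrt2e^{-\tau^2/2}.$$
Apply Jensen's inequality to $F$, first for $w_S/s$ given $\Psi$ and then for $\mu\omega$. This yields
$$\mathbb E\exp\bigl(X_\Lambda(r)\mathbf 1_{\mathcal R}/(4s^2)\bigr)\le(1+\sqrt2e^{-2L})^{3K}\le e^{pK}.$$

*Step 3: all residuals.* Let $\rho=\sqrt{pM/L}\le\sqrt B$. Take a $\rho$-net of $\{r:P_Sr=0,\ \|r\|^2=M\}$ that depends only on $\Phi_S$ and has size at most $(3\sqrt{L/p})^M\le e^{2ML}$. Apply Lemma 3 with $v=4ML$. Except with probability $e^{-M}$, all $S$ and all net points $r_0$ satisfy
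$$\mathbb E_\Lambda\bigl[X_\Lambda(r_0)\mathbf 1_{\mathcal R}\bigr]\lesssim s^2pML\lesssim\gamma pM/L .$$

Suppose $\|r-r_0\|\le\rho$ and $\Lambda$ is regular for $(S,r)$. Then $\mathcal R$ holds for $r_0$, since $\|\Phi_\Lambda^\top r_0\|\le8\sqrt{\bar B}+2\rho$. Moreover, $\sqrt{X_\Lambda}$ is the distance from $w$ to a fixed cube, so (2) gives $\sqrt{X_\Lambda(r)}\le\sqrt{X_\Lambda(r_0)}+4\delta\rho$. Hence
$$\mathbb E_\Lambda\bigl[X_\Lambda(r)\mathbf 1_{\rm regular}\bigr]\lesssim\gamma pM/L. \tag{5}$$

For regular $\Lambda$, put $Z_\Lambda=H_\Lambda(r)+LX_\Lambda(r)/\gamma$. The definition of $H_\Lambda$ and the bound $\|w_I\|^2\le18s^2L|I|+2X_\Lambda(r)$ give (3). The bound on the mean follows from (4), (5) and Lemma 4. ∎

The last property expresses the overshoot. For a finite family $(u_j)$, let $\nu(\tau)=\#\{j:u_j^2>\tau\}$ and
$$\mathcal D=\int_{\mathbb R}\bigl(\nu(\tau-3)-\kappa\,\nu(\tau)\bigr)_+\,d\tau .$$
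To choose $\kappa$, put $Q(\tau)=\mathbb P(g^2>\tau)$. The $\chi^2_1$ density shows that $Q(\tau+v)\le e^{-v/2}Q(\tau)$ for $\tau,v\ge0$. It also gives an absolute integer $C_3$ with $Q(\tau-4)\le C_3Q(\tau)$ for all real $\tau$. Set $\kappa=4C_3$.

**Lemma 6 (Overshoot).** *On the event of Lemma 2, and outside a further event of probability $e^{-M/10}$, the following holds. Let $S\subseteq\Omega$ with $|\Omega|\le2K$, and let $r\in\operatorname{span}(\Phi_\Omega,\xi)$ with $\|r\|^2=M$. Then, for $u=\Phi^\top r$, the family $(u_j)_{j\notin S}$ has $\mathcal D\lesssim M$.*

*Proof.* The integrand vanishes for $\tau<0$, so adjoining a coordinate $u_j$ raises $\mathcal D$ by at most $u_j^2+3$. Since $\|u_\Omega\|^2+6K\lesssim M$, it suffices to treat $(u_j)_{j\notin\Omega}$.

Condition on $\Phi_\Omega$ and fix $r$. These coordinates are then independent standard Gaussians. Put $m(\tau)=\mathbb E\nu(\tau)$, and let $\tau_*\le2L$ be the least nonnegative integer with $m(\tau_*)\le M$. By Chernoff's bound, except with probability $4Le^{-M/8}$, we have $m/2\le\nu\le2m$ at every integer below $\tau_*$. For $0\le\tau\le\tau_*-1$, this gives
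$$\nu(\tau-3)\le2m(\lfloor\tau\rfloor-3)\le2C_3m(\lceil\tau\rceil)\le\kappa\,\nu(\tau).$$
Therefore
$$\mathcal D\le\int_{\tau_*-1}^\infty\nu(\tau-3)\,d\tau=\sum_{j\notin\Omega}(u_j^2-\tau_*+4)_+ .$$
Each summand satisfies
$$\mathbb Ee^{(g^2-\tau_*+4)_+/4}=1+\int_0^\infty\tfrac14e^{v/4}Q(\tau_*-4+v)\,dv\le1+C_3Q(\tau_*).$$
Since $m(\tau_*)\le M$, the sum is at most $4(C_3+1)M$ except with probability $e^{-M}$.

Take a union bound over $\Omega$, and over an $(M^{3/2}/N)$-net of the sphere in $\operatorname{span}(\Phi_\Omega,\xi)$. There are at most $e^{2KL}(3N/M)^{2K+1}\le e^{C\gamma M}$ choices. Also $\|\Phi\|^2\le9N/M$ except with probability $2e^{-N/2}$. For small $\gamma$, the total failure probability is at most $e^{-M/10}$.

Moving $r$ to a nearest net point $r_0$ changes the vector $(u_j^2)$ in $\ell_1$ norm by at most $\|\Phi\|^2\|r-r_0\|\,\|r+r_0\|\le18M$. Finally, $\mathcal D$ is $(1+\kappa)$-Lipschitz in that norm. ∎

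### 2.4 Analysis of StoCoSaMP

Since $\log N\le\gamma M$, the conclusions of Lemmas 2, 4, 5 and 6 hold together with probability at least $1-1/N$. Fix such a $\Phi$ and any $K$-sparse $x$. Write $f_t=f(S_t)$.

We record two standard consequences of RIP. First, $r=\Phi(x-c)+\xi$ gives
$$\Bigl|\,\|x-c\|-\sqrt{f(S)}\,\Bigr|\lesssim\delta\sqrt{f(S)}+\|\xi\|. \tag{6}$$
Second, $(b-x)_T=\Phi_T^\dagger(\Phi x_{T^c}+\xi)$ gives
$$\|(b-x)_T\|\le2\delta\|x_{T^c}\|+2\|\xi\|. \tag{7}$$

Let $b$ and $T$ be those that produced $a^t$. Then $x-a^t=x_{S_t^c}+(x-b)_{S_t}$. Also $\|x_{T^c}\|\le\|x_{S_t^c}\|\le\|x-c\|$, where $c$ is the least squares estimate on $S_t$. Hence
$$\|x-a^t\|\le(1+C\delta)\sqrt{f_t}+C\|\xi\|. \tag{8}$$
For $t=0$, this follows directly from (6).

**Special Case: $P_R=0$.** Here we repeat the argument of Needell and Tropp [7].

**Lemma 7.** *After a greedy step, $f_{t+1}\lesssim\gamma f_t+\|\xi\|^2$.*

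*Proof.* Let $d=x-a^t$ have support $W$, so $|W|\le2K$. On $W\cup\Lambda$, the proxy $v=\Phi^\top(\Phi d+\xi)$ is within $\delta\|d\|+2\|\xi\|$ of $d$. The choice of $\Lambda$ gives $\|v_{W\setminus\Lambda}\|\le\|v_{\Lambda\setminus W}\|$. Thus
$$\|x_{T^c}\|\le\|d_{W\setminus\Lambda}\|\lesssim\delta\|d\|+\|\xi\|.$$
By (7), $\|x-a^{t+1}\|\le2\|x-b\|\lesssim\delta\|d\|+\|\xi\|$. Now use $f_{t+1}\le\|y-\Phi a^{t+1}\|^2$ and (8). ∎

**Special Case: $P_R=1$.** The next lemma is the main estimate.

**Lemma 8 (Drift of a Random Step).** *From every support $S$ with $|S|\le K$, a random step produces $S'$ with*
$$\mathbb E_\Lambda f(S')\le\bigl(1-(1-C\sqrt\gamma)p\bigr)f(S)+Cp\|\xi\|^2/\sqrt\gamma .$$

*Proof.* If $f(S)=0$, then $b=c$ and $f(S')=0$. Otherwise rescale $x$ and $\xi$ together so that $f(S)=M$. Lemma 5 applies, and so does Lemma 6 with $\Omega=S\cup\lambda^*$. Write $Z=Z_\Lambda$.

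*Step 1: the error per exchange.* Call a swap of size $n$ *admissible* if $G_z\ge0$ or $G_b\ge0$. With $I=D\cup A$, either condition implies $\|z_I\|\lesssim\|u_A\|+\|w_I\|$. We claim that every admissible swap satisfies
$$|G_b-G_z|\le\beta(n+Z),\qquad\delta_{2n}\|z_I\|^2\le\beta(n+Z),\qquad\text{with }\beta=C\sqrt\gamma . \tag{9}$$

Note that $|G_b-G_z|\le2\|z_I\|\|w_I\|+\|w_I\|^2$. If $\Lambda$ is irregular, then (2) gives $\|w_I\|^2\lesssim\gamma Z$ and $\|z_I\|^2\lesssim Z$, and (9) follows. If $\Lambda$ is regular, then (3) gives
$$\|w_I\|^2\lesssim\frac\gamma L(n+Z),\qquad\|z_I\|^2\lesssim\ell(n)+Z\le L(n+Z),$$
where we used $n\le\ell(n)\le nL$. These imply the first bound in (9), and with Lemma 2 they imply the second. We take $\gamma$ small enough that $2\beta\kappa\le1$.

*Step 2: comparison with ideal swaps.* A swap attaining $\Gamma(-1)$ is admissible, so by (9) it has $G_b\ge\Gamma(-1)-\beta Z$. The algorithm's swap maximizes $G_b$. It is therefore admissible and satisfies the same lower bound. If its size is $n$, Lemma 1 and (9) give
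$$f(S')-f(S)\le-G_b+2\beta(n+Z)\le-\Gamma(-1)+2\beta n+3\beta Z.$$
Since $G_b\ge0$, we also have $\Gamma(2)\ge G_z+2n\ge n-Z$. Thus
$$f(S')-f(S)\le-\Gamma(-1)+2\beta\,\Gamma(2)+5\beta Z. \tag{10}$$

*Step 3: the overshoot pays for the exchanges.* Let $V_\tau=\{j\notin S:u_j^2>\tau\}$ and $k(\tau)=\#\{i\in\tilde S:c_i^2\le\tau\}$. Neither depends on $\Lambda$. Pair the values $u_j^2$, $j\in J$, in decreasing order with the values $c_i^2$, $i\in\tilde S$, in increasing order. Then $\Gamma(\eta)$ is the sum of $(u_j^2+\eta-c_i^2)_+$ over the pairs. Equivalently,
$$\Gamma(\eta)=\int_{\mathbb R}\min\{|\Lambda\cap V_{\tau-\eta}|,\ k(\tau)\}\,d\tau .$$

For fixed $\tau$, put $\varphi(V)=\mathbb E_\Lambda\min\{|\Lambda\cap V|,k(\tau)\}$. This set function is subadditive and monotone, depends only on $|V|$, and is at most $p|V|$. Split $V_{\tau-2}$ into $\kappa$ sets of size at most $|V_{\tau+1}|$ and a smallest possible remainder. This gives
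$$\varphi(V_{\tau-2})\le\kappa\,\varphi(V_{\tau+1})+p\bigl(|V_{\tau-2}|-\kappa|V_{\tau+1}|\bigr)_+ .$$
Integrating and using Lemma 6, we obtain
$$\mathbb E_\Lambda\Gamma(2)\le\kappa\,\mathbb E_\Lambda\Gamma(-1)+CpM. \tag{11}$$

*Step 4: the gain from true atoms.* Let $U=\lambda^*\setminus S$. Since $|\tilde S|=K\ge|\lambda^*|$, we can fix an injection from $U$ into $\tilde S\setminus\lambda^*$. Swapping $\Lambda\cap U$ with its image shows that
$$\mathbb E_\Lambda\Gamma(-1)\ge p\bigl(\|u_U\|^2-\|c_{S\setminus\lambda^*}\|^2-K\bigr).$$

Put $\theta=\delta\sqrt M+\|\xi\|$. By RIP and (6), $\|u_\Omega-(x-c)\|\lesssim\theta$. The vector $u_\Omega$ is supported on $U$. Hence $\|c_{S\setminus\lambda^*}\|\lesssim\theta$ and, by (6) again, $\|u_U\|\ge\sqrt M-C\theta$. Using $2\sqrt M\|\xi\|\le\sqrt\gamma M+\|\xi\|^2/\sqrt\gamma$, we get
$$\mathbb E_\Lambda\Gamma(-1)\ge p\bigl((1-C\sqrt\gamma)M-C\|\xi\|^2/\sqrt\gamma\bigr). \tag{12}$$

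By (10), (11) and Lemma 5,
$$\mathbb E_\Lambda f(S')-f(S)\le-(1-2\beta\kappa)\,\mathbb E_\Lambda\Gamma(-1)+C\beta pM.$$
Insert (12) and undo the scaling. ∎

**General Case: $0\le P_R\le1$.**

*Proof of Theorem 1.* For $\gamma$ small in terms of $\varepsilon$, Lemmas 7 and 8 give
$$\mathbb E[f_{t+1}\mid a^0,\dots,a^t]\le\bigl(1-(1-\varepsilon)q\bigr)f_t+Cq\|\xi\|^2/\sqrt\gamma . \tag{13}$$
Iterating from $f_0=\|y\|^2$ yields
$$\mathbb Ef_t\le(1-(1-\varepsilon)q)^t\|y\|^2+C\|\xi\|^2/\sqrt\gamma.$$
The theorem follows from (8) and $\|y\|\le(1+\delta)\|x\|+\|\xi\|$. ∎

## 3 Recovery Time and Optimality

### 3.1 Exact Recovery

**Theorem 2 (Recovery Time).** *Let $\xi=0$. On the event constructed for Theorem 1, the following hold.*

*(a) Every $K$-sparse $x$ is recovered exactly after at most $64K/q$ expected iterations, and the estimate then stays at $x$. For $P_R=1$ and $B=2K$, this bound is $32N$.*

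*(b) Let $P_R=1$, and let $x$ have $K$ nonzero entries of equal magnitude. Then*
$$\mathbb P(a^t\ne x)\le2K^{-\varepsilon}\quad\text{if }t\ge(1+4\varepsilon)\tfrac NB\log K,$$
$$\mathbb P(a^t=x)\le K^{-\varepsilon/2}\quad\text{if }t\le(1-\varepsilon)\tfrac NB\log K .$$

*Proof.* (a) Put $R_t=\|x_{S_t^c}\|^2$. By RIP, $R_t/2\le f_t\le2R_t$. If $R_t=0$, then $a^t=x$ by (8), and this persists by (13).

Call an integer $j$ a *level* if some subset sum of the $x_i^2$ lies in $[2^j,2^{j+1})$. Every level satisfies
$$1\le\sum_{i:\,x_i^2<2^{j+1}}2^{-j}x_i^2 .$$
When we sum over $j$, each $i\in\lambda^*$ contributes at most $4$. So there are at most $4K$ levels.

From the first visit of $R_t$ to level $j$ onward, (13) bounds the expected sum of the $f_t$ by $2^{j+3}/q$. Each visit contributes at least $2^{j-1}$ to that sum. Each level is thus visited at most $16/q$ times in expectation.

(b) If $a^t\ne x$, then a true atom is missing, so $\|x-a^t\|^2\ge\|x\|^2/K$. Theorem 1 and Markov's inequality give $\mathbb P(a^t\ne x)\le2Ke^{-(1-\varepsilon)pt}$. This proves the first bound.

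For the second, let $Y$ count the true atoms never drawn by time $t$. We may assume $p\le\varepsilon/2$, so $\mathbb EY=K(1-p)^t\ge K^{\varepsilon/2}$. The indicators that make up $Y$ are negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\mathbb P(Y=0)\le K^{-\varepsilon/2}$. ∎

### 3.2 Optimality

**Iterations.** Let $P_R=1$. A given atom is still undrawn at time $t$ with probability $(1-p)^t$. Hence $\mathbb E\|x-a^t\|^2\ge(1-p)^t\|x\|^2$ for every matrix. The rate in Theorem 1 is therefore optimal up to the factor $1-\varepsilon$.

**Measurements.** The standard Gaussian channel argument (see [11]) shows that an error bound $C\|\xi\|^2$ requires $M=\Omega(K\log(N/K))$. Choose $x$ uniformly from at least $(N/4K)^{K/2}$ unit $K$-sparse vectors at mutual distance at least $1$ [2, Lemma 10.12]. Add white Gaussian noise of expected energy $1/(100C)$. The error bound identifies $x$ with probability at least $1/2$, while each measurement carries $O(1)$ bits. Fano's inequality gives the claim.

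For $K\ge\log^2(N/K)$ and $B=\lceil K/\log(N/K)\rceil$, we have $L=O(\log(N/K))$, and Theorem 1 attains this order.

## 4 Conclusion

With Gaussian measurements, least squares and pruning recover sparse signals from blindly drawn atoms almost as fast as the true atoms are drawn. Dropping the greedy step costs at most one logarithmic factor in measurements for the algorithm of [9], and at most a constant factor with a slightly smaller batch.

We do not know whether the extra logarithm is needed when $B=2K$. Our noise vector is fixed before $\Phi$ is drawn. Our constants are also too large to explain the improvements that [9] observed near the phase transition.

## References

1. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366 (2001)
2. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkhäuser (2013)
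3. Hashemi, A., Vikalo, H., de Veciana, G.: Progressive stochastic greedy sparse reconstruction and support selection. arXiv:1907.09064 (2019)
4. Hoeffding, W.: Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30 (1963)
5. Jain, P., Tewari, A., Dhillon, I.S.: Orthogonal matching pursuit with replacement. In: NIPS (2011)
6. Moussallam, M., Daudet, L., Richard, G.: Matching pursuits with random sequential subdictionaries. Signal Processing 92(10), 2532–2544 (2012)
7. Needell, D., Tropp, J.A.: CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. Applied and Computational Harmonic Analysis 26(3), 301–321 (2009)
8. Nguyen, N., Needell, D., Woolf, T.: Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088 (2014)
9. Pal, D.K., Mengshoel, O.J.: Stochastic CoSaMP: Randomizing greedy pursuit for sparse signal recovery. In: ECML PKDD (2016)
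10. Peel, T., Emiya, V., Ralaivola, L., Anthoine, S.: Matching pursuit with stochastic selection. In: EUSIPCO, pp. 879–883 (2012)
11. Price, E., Woodruff, D.P.: (1+ε)-approximate sparse recovery. In: FOCS (2011)
12. Yang, H., Fujimaki, R., Kusumura, Y., Liu, J.: Online feature selection: A limited-memory substitution algorithm and its asynchronous parallel variation. In: KDD, pp. 1945–1954 (2016)
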